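\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}

\begin{document}
\title{Alternating Control-Variate and Likelihood-Ratio Updates\\ Can Take Exponentially Many Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control variates and importance sampling can be tuned together by minimizing the second moment of the combined estimator plus $\lambda$ times the KL divergence of the sampling law from the native law. Henderson and Pasupathy showed that this problem is convex and that the fixed points of exact alternating minimization are globally optimal. We study how long the exact updates, started from the native law, can take to reach a good design. Scale the output to have second moment at most one, and let $\lambda$ be small. We construct a problem with a $\pm1$ output and a single bounded control on which the variance stays near that of crude Monte Carlo for roughly $e^{1/(2\lambda)}$ iterations, although the optimal variance is near zero. With three controls the delay can be roughly $e^{1/\lambda}$. We also bound the time needed to come within a fixed tolerance of any design whose residual has a bounded native second moment. For that task, the exponent $1/2$ is sharp for one control, the exponent $1$ is sharp for three or more, and the exponent for two controls is at most $4/5$. A defensive floor on the sampling density removes the dependence on $\lambda$. The results concern exact updates with exact expectations, not the linearized mirror-descent variant.
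\end{abstract}
\par\smallskip
\noindent\textbf{Abbreviations:} CV, control variates; LR, likelihood ratio; CVLR, control variates likelihood ratio; AU-CVLR, alternating updates CVLR; IRLS, iteratively reweighted least squares.

\section{Introduction}

Suppose that we wish to estimate $\theta=\E[Y_0(X)]$ by simulation, where $\E$ denotes expectation under a native law $P_0$, and that we have a vector $\widetilde g$ of $d$ controls with native mean zero. Given $\beta\in\R^d$ and a sampling law $Q$ with density $S=dQ/dP_0>0$, the CVLR estimator of \citet{hp} is
\[
\frac{R_\beta(X)}{S(X)},\quad X\sim Q,\qquad\text{where } R_\beta:=Y_0-\beta^\top\widetilde g .
\]
They choose the design $(\beta,S)$, subject to $\E S=1$, to minimize
\begin{equation}\label{eq:master}
\Phi(\beta,S):=\E[R_\beta^2/S]+\lambda\,\E[S\log S].
\end{equation}
Their AU-CVLR scheme minimizes $\Phi$ alternately over $\beta$ (the CV side) and over $S$ (the LR side). For $\lambda>0$ they prove that $\Phi$ is jointly convex and that every fixed point of AU-CVLR is globally optimal.

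One would like to strengthen this to a guarantee that a moderate number of alternations gives a good design. Such a guarantee matters most when $\lambda$ is small, since that is when the sampling law is free to reduce variance. Is a number of iterations polynomial in $1/\lambda$ enough?

It is not, and the following informal calculation indicates why. Suppose the current second moment is close to one. If $R_\beta(x)=0$ at a scenario $x$, then the LR-side update sets $S(x)\approx e^{-1/\lambda}$. The next regression gives $x$ the weight $e^{1/\lambda}$, and so is very reluctant to move the residual at $x$ away from zero. If $x$ has probability of order $1/N$, the step in $\beta$ is cut to order $Ne^{-1/\lambda}$. Now take $N$ such scenarios, with residuals vanishing at points spaced $1/N$ apart. When $N\approx e^{1/(2\lambda)}$, each step can be made to end exactly at the next of these points, where the same thing happens again.

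This article makes the following contributions. Throughout, $\E Y_0^2\le1$.
\begin{enumerate}
\item We give an example with a $\pm1$ output and one bounded control on which AU-CVLR achieves almost no variance reduction for roughly $e^{1/(2\lambda)}$ iterations, while the optimal design removes almost all of the variance (Theorem~\ref{thm:one}).
\item With three controls, the same scenarios can obstruct the iterates over and over. We use this to extend the delay to roughly $e^{1/\lambda}$ iterations (Theorem~\ref{thm:three}).
\item We prove upper bounds on the time to come within a fixed tolerance of any design whose residual has a bounded native second moment (Theorem~\ref{thm:upper}). They match the exponent $1/2$ for $d=1$ and the exponent $1$ for every $d\ge3$. For $d=2$ the exponent is at most $4/5$, so three is the least number of controls that attains the worst case. We do not determine the exponent for $d=2$.
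\item We show that a defensive floor on $S$ gives an iteration bound free of $\lambda$ (Corollary~\ref{cor:def}).
\end{enumerate}

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:updates} records the properties of the updates that we need. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the lower and upper bounds. Section~\ref{sec:num} evaluates some of the bounds.

\section{Literature}\label{sec:lit}

The closest work is \citet{hp}. Their Theorem~1 identifies the fixed points of AU-CVLR with the solutions of \eqref{eq:master}. Their Theorem~2 proves convergence of a linearized, mirror-descent variant under a relative smoothness assumption. They give no iteration bound for the exact scheme. For finite mixtures, \citet{heowen} proved joint convexity in the control coefficients and mixture weights, and bounded the cost of keeping the weights away from zero. Defensive sampling is due to \citet{hesterberg}; see also \citet{owenzhou}.

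AU-CVLR is a smoothed form of IRLS for least absolute deviations. It has long been known that unsmoothed iterations of this type can stall when a residual becomes zero. \citet{kuhn} observed this for Weiszfeld's algorithm, and \citet{sv} give a nonconvergent example for IRLS. Our constructions start from that observation. In the regularized problem a single zero residual causes only a short delay, so exponentially many of them must be arranged in sequence.

On the positive side, \citet{ddfg} and \citet{kms} prove convergence and linear rates for IRLS in sparse recovery, under null space conditions. \citet{beck} proves $O(1/k)$ bounds for convex alternating minimization and smoothed IRLS. Theorem~\ref{thm:upper}(a) and Corollary~\ref{cor:def} adapt that standard argument. We are not aware of earlier matching lower bounds, or of the improvements in dimensions one and two.

Two further ideas are borrowed. Prescribing the iterates and then fitting a convex problem to them is an established way to build counterexamples; see \citet{bp}. Our bound for two controls counts pairwise intersections of thin strips, in the manner of \citet{cordoba}.

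\section{The Alternating Updates}\label{sec:updates}

An \emph{instance} consists of $P_0$, an output $Y_0$ with $\E Y_0^2\le1$, and $d$ linearly independent centered controls in $L^2(P_0)$. Apart from the choice of scale, these are the assumptions of Theorem~1 of \citet{hp}. For a general output, replace $\lambda$ by $\lambda/\E Y_0^2$. Fix $\lambda>0$. Starting from $S_0\equiv1$, AU-CVLR computes
\begin{align}
\beta_{k+1}&=\mathop{\arg\min}_{\beta}\ \E[R_\beta^2/S_k],\tag{CV-side}\\
S_{k+1}&=\mathop{\arg\min}_{S>0,\ \E S=1}\ \Phi(\beta_{k+1},S).\tag{LR-side}
\end{align}
Write $\varphi(\beta):=\min_S\Phi(\beta,S)$ and $\varphi_k:=\varphi(\beta_k)$. Then $1\ge\varphi_1\ge\varphi_2\ge\cdots\ge0$. For any $\beta$, the variance of the optimal design is at most $\varphi(\beta)$. In the other direction, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\E[R_\beta^2/S]\ge(\E|R_\beta|)^2\quad\text{for every density }S.
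\end{equation}

For $r\in\R$ and $\nu\ge0$, let $s(r,\nu)$ be the unique solution $s\ge e^{-\nu/\lambda}$ of
\[
s^2(\nu+\lambda\log s)=r^2 .
\]
This function is continuous, strictly decreasing in $\nu$, and increasing to infinity in $|r|$. It satisfies $s(0,\nu)=e^{-\nu/\lambda}$ and $s(r,\nu)\le e+|r|/\sqrt\lambda$.

\begin{lemma}[The LR-side update]\label{lem:lr}
There is a unique $\nu_\beta\ge0$ with $\E s(R_\beta,\nu_\beta)=1$, and $S_\beta:=s(R_\beta,\nu_\beta)$ is the unique minimizer of $\Phi(\beta,\cdot)$. Let $U_\beta:=R_\beta/S_\beta$, so that $U_\beta^2=\nu_\beta+\lambda\log S_\beta$. Then:
\begin{enumerate}
\item[(i)] $\nu_\beta\le\varphi(\beta)\le\E R_\beta^2$.
\item[(ii)] $2\E[U_\beta R_\beta]=\nu_\beta+\varphi(\beta)$, and $2\E|U_\beta R_{\beta'}|\le\nu_\beta+\varphi(\beta')$ for every $\beta'$.
\item[(iii)] If $\varphi(\beta)\le1$, then $1/S_\beta\le e^{1/\lambda}$ and $1/S_\beta\le1+1/|R_\beta|$.
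\end{enumerate}
\end{lemma}

\begin{proof}
By dominated convergence, $\E s(R_\beta,\nu)$ decreases continuously and strictly from a value at least one at $\nu=0$ to zero as $\nu\to\infty$. This defines $\nu_\beta$. The number $s(r,\nu)$ uniquely minimizes $r^2/s+\lambda s\log s+(\nu-\lambda)s$ over $s>0$, so $S_\beta$ is the unique optimal density.

We have $\E[R_\beta^2/S_\beta]=\nu_\beta+\lambda\E[S_\beta\log S_\beta]$, and $S\equiv1$ is feasible. This gives (i) and the identity in (ii). Next,
\[
2\E|U_\beta R_{\beta'}|\le\E[R_{\beta'}^2/S_{\beta'}]+\E[S_{\beta'}U_\beta^2]
=\E[R_{\beta'}^2/S_{\beta'}]+\nu_\beta+\lambda\E[S_{\beta'}\log S_\beta],
\]
and $\E[S_{\beta'}\log S_\beta]\le\E[S_{\beta'}\log S_{\beta'}]$. For (iii), note that $S_\beta\ge e^{-\nu_\beta/\lambda}$, and that $|U_\beta|\le1$ wherever $S_\beta\le1$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{One Control}

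\begin{theorem}[Exponential delay with one bounded control]\label{thm:one}
Let $0<\lambda\le1$ and $0<\tau\le1/20$, and suppose that
\[
N:=\Big\lfloor\frac{\tau}{3}\exp\Big(\frac{1-4\tau}{2\lambda}\Big)\Big\rfloor\ge1 .
\]
There is an instance on a finite sample space, with $d=1$, $Y_0\in\{-1,1\}$, $\theta=0$ and $|\widetilde g|\le\tau^{-2}$, for which the following hold.
\begin{enumerate}
\item For $1\le k\le N+1$, the CVLR estimator with coefficient $\beta_k$ has variance at least $1-4\tau$ under every sampling law.
\item Some $\beta^\circ$ satisfies $\varphi(\beta^\circ)\le3\tau^2+3\lambda\log(1/\tau)$ and $\E R_{\beta^\circ}^2\le2/\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Delta=\tau/N$ and $b_k=\tau+(k-1)\Delta\in[\tau,2\tau]$ for $1\le k\le N+1$. Take $Y_0=\xi$ and $\widetilde g=\xi G$, where $\xi$ is a fair sign independent of $G$, and
\[
G=\begin{cases}1&\text{with probability }p_0=1-\eta-\sum_j\delta_j,\\
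-\tau^{-2}&\text{with probability }\eta,\\
1/b_j&\text{with probability }\delta_j,\quad j=1,\dots,N.\end{cases}
\]
Thus $R_\beta=\xi(1-\beta G)$. We will choose $\delta\in[0,\tau^3/N]^N$ so that $\beta_k=b_k$ for all $k\le N+1$.

For each $\delta$ in this box, set
\[
\eta=\frac{(1-\sum_j\delta_j)(1-\tau)+\sum_j\delta_jb_j^{-1}(1-\tau/b_j)}{1-\tau+\tau^{-2}+\tau^{-3}} .
\]
Then $\E[G(1-\tau G)]=0$, so $\beta_1=b_1$. Since $0\le b_j^{-1}(1-\tau/b_j)\le1/(4\tau)$, we have $0<\eta<\tau^3$ and $p_0\ge1-2\tau^3$.

Fix $k\le N$, and write $r=1-b_kG$, $S=S_{b_k}$, $\nu=\nu_{b_k}$ and $u=r/S$. The quadratic $\E R_\beta^2$ equals one at $0$ and is minimized at $\tau$, so it is at most one on $[0,2\tau]$. Hence $\nu\le1$. On $\{G=1\}$ we have $S\le1/p_0$ and therefore $u\ge p_0(1-2\tau)$. It follows that
\[
\nu=u^2-\lambda\log S\ge p_0^2(1-2\tau)^2-\log(1/p_0)\ge1-4\tau .
\]
Also, $|u|\le\max\{1,|r|^{1/3}\}$ everywhere. Indeed $|u|\le1$ where $S\le1$, while where $S>1$ we have $u^2\le1+\log S\le S$ and so $|u|^3\le|r|$.

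The CV-side update maps $b_k$ to $b_{k+1}$ exactly when
\[
h_k(\delta):=\E[G(1-b_{k+1}G)/S]=\E[Gu]-\Delta\,\E[G^2/S]
\]
vanishes. On $\{G=-\tau^{-2}\}$ we have $1/\tau\le r\le3/\tau$, and elsewhere $|r|\le1$. Consequently,
\[
0.69\le p_0^2(1-2\tau)-(3\tau^2)^{1/3}-\tau^2\le\E[Gu]\le1+\tau^2 .
\]
If $\delta_k=0$, we use $1/S=|u|/|r|$, together with $|r|\ge G\Delta$ on $\{G=1/b_j\}$ for $j\ne k$, to obtain
\[
\Delta\,\E[G^2/S]\le\frac{\tau}{1-2\tau}+\tau^{2/3}+\tau^2<0.2 .
\]
Thus $h_k>0$ on this face of the box. If $\delta_k=\tau^3/N$, then the event $\{G=1/b_k\}$, on which $S=e^{-\nu/\lambda}$, alone gives
\[
\Delta\,\E[G^2/S]\ge\frac{\tau}{N}\cdot\frac{\tau^3}{N}\cdot\frac{e^{(1-4\tau)/\lambda}}{4\tau^2}\ge\frac94 .
\]
Thus $h_k<0$ on the opposite face.

Each $h_k$ is continuous in $\delta$, because $\nu$ is the root of a continuous, strictly monotone equation. The Poincar\'e--Miranda theorem \citep{kulpa} states that a continuous map from a box in $\R^N$ to $\R^N$ has a zero if, for every $k$, its $k$th coordinate has opposite signs on the $k$th pair of opposite faces. At such a zero, $\beta_k=b_k$ for all $k\le N+1$ by induction. Since $\E|R_{b_k}|\ge p_0(1-2\tau)$, the first claim follows from \eqref{eq:cs}.

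For the second claim take $\beta^\circ=1$, whose residual $R^\circ$ vanishes on $\{G=1\}$. Then $\E|R^\circ|\le\tau^3+\tau+\tau^2\le1.1\tau$, and $\E(R^\circ)^2\le\tau^3(1+\tau^{-2})^2+\tau\le2/\tau$. Choose $c\in(0,1)$ so that $S^\circ=c+|R^\circ|/(2\tau)$ has mean one. Then $\E[(R^\circ)^2/S^\circ]\le2\tau\E|R^\circ|\le3\tau^2$ and $S^\circ\le\tau^{-3}$, which gives the bound on $\varphi(\beta^\circ)$.
\end{proof}

Since $|Y_0|=1$ and $\theta=0$, pure LR gives no variance reduction in this example, and pure CV gives almost none. Nearly all of the available gain comes from the combination.

\subsection{Three Controls}

In Theorem~\ref{thm:one} each obstructing scenario is used once. To reuse scenarios, we need a way to steer the iterates along a chosen path. Let $\ell$ be an affine function of $\beta$, and consider a scenario with probability $a^{-2}$ and residual $a\ell(\beta)$. As $a\to\infty$, this scenario affects the update from $\beta_k$ only if $\ell(\beta_k)=0$. The next lemma makes this precise.

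By a \emph{base} we mean a finite probability space with a residual $R_\beta(x)$ that is affine in $\beta\in\R^3$ for each $x$. Lemma~\ref{lem:lr} defines $S_\beta$ and $\nu_\beta$ for a base.

\begin{lemma}[Realizing a path]\label{lem:path}
Let $0<\tau\le1/20$. Fix a base, distinct points $b_1,\dots,b_K\in\R^3$, a point $b^\circ$ with $R_{b^\circ}\equiv0$, and a finite set $\mathcal L$ of affine functions. For $k<K$ put $\sigma_k=\exp(-\nu_{b_k}/\lambda)$ and
\[
q_k(\beta)=\E[R_\beta^2/S_{b_k}]+\frac1{\sigma_k}\sum_{\ell\in\mathcal L:\ \ell(b_k)=0}\ell(\beta)^2,\qquad
f_k(\beta)=-\tfrac12\nabla q_k(b_{k+1})^\top(\beta-b_k).
\]
Suppose that $f_k(b_{k+1})>0$ for all $k<K$, and that
\[
D(\beta):=\E R_\beta^2+\sum_{\ell\in\mathcal L}\ell(\beta)^2+\sum_{k<K}\frac{\sigma_kf_k(\beta)^2}{f_k(b_{k+1})}
\]
satisfies $D(b_1)<1-\tau$ and $D(b^\circ)<1$. Then, for every $\eta>0$, there is an instance on a finite sample space with $d=3$ and $\theta=0$ for which, after a translation of $\R^3$,
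\[
\beta_k=b_k\ \ (k\le K),\qquad \E R_{b^\circ}^2\le5/\tau,\qquad\varphi(b^\circ)\le\eta .
\]
Moreover, for every $\beta$, $\E|R_\beta|$ is at least $1-\eta$ times its value in the base.
\end{lemma}

\begin{proof}
We first add affine functions that balance each step. Write $f_k=\sum_{j=1}^4f_{kj}$, where each $f_{kj}$ is affine, vanishes at $b_k$, and is close to $f_k/4$. A generic such choice makes the four gradients span $\R^3$, and makes $f_{kj}(b_i)\ne0$ for $i\ne k$. Let $\ell_{kj}=f_{kj}\sqrt{\sigma_k/f_{kj}(b_{k+1})}$. Then
\begin{equation}\label{eq:balance}
\tfrac12\nabla q_k(b_{k+1})+\frac1{\sigma_k}\sum_j\ell_{kj}(b_{k+1})\nabla\ell_{kj}=0 .
\end{equation}
Let $\widetilde D$ be $D$ with its last sum replaced by $\sum_{k,j}\ell_{kj}^2$. If the $f_{kj}$ are close enough to $f_k/4$, then $\widetilde D(b_1)<1-\tau$ and $\widetilde D(b^\circ)<1$.

We next balance the initial regression. Put $\Gamma=\frac12\nabla\widetilde D(b_1)$ and $\ell_0(\beta)=\sqrt\tau-\Gamma^\top(\beta-b_1)/\sqrt\tau$. Choose affine $\ell_{01},\dots,\ell_{04}$ close to $\ell_0/2$, with sum $2\ell_0$ and with $\ell_{0j}(b_1)=\sqrt\tau/2$. Generically their gradients span $\R^3$ and they vanish at no $b_i$. Then
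\begin{equation}\label{eq:start}
\Gamma+\sum_j\ell_{0j}(b_1)\nabla\ell_{0j}=0 .
\end{equation}
Since $\widetilde D$ is a sum of squares of affine functions, Cauchy--Schwarz gives $|\Gamma^\top(b^\circ-b_1)|\le2$, so $\ell_0(b^\circ)^2\le(2+\tau)^2/\tau$. We may therefore assume that $\widetilde D+\sum_j\ell_{0j}^2$ is less than $1$ at $b_1$ and less than $5/\tau$ at $b^\circ$.

Now let $a$ be large. For each function $\ell$ in $\mathcal L$ or among the $\ell_{kj}$, $0\le k<K$, add a scenario with probability $m_\ell/a^2$ and residual $a\ell(\beta)$. Here $m_\ell=1$ for $\ell\in\mathcal L$, and the remaining weights form a vector $m$ near the all-ones vector $\mathbf 1$. Rescale the base probabilities so that the total is one, and multiply every residual by an independent fair sign. Taking $Y_0=R_{b_1}$ and measuring coefficients from $b_1$, we obtain $\theta=0$ and three centered controls. They are linearly independent because the $\nabla\ell_{0j}$ span $\R^3$.

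The iterates are $b_1,\dots,b_K$ if $K$ normal equations hold. The first says that $\frac12\nabla\E R_\beta^2$ vanishes at $b_1$. The others say that $\frac12\nabla\E[R_\beta^2/S_{b_k}]$ vanishes at $b_{k+1}$, with $S_{b_k}$ computed in the enlarged space. Collect their left sides into a continuous function $F_a(m)\in\R^{3K}$.

Let $a\to\infty$; the following limits are uniform for $m$ near $\mathbf 1$. The added scenarios contribute $O(1/a)$ to $\E s(R_{b_k},\nu)$, so $\nu_{b_k}$ converges to its base value. In the equation for the step from $b_k$, the scenario for $\ell$ contributes
\[
\frac{m_\ell\,\ell(b_{k+1})\nabla\ell}{s(a\ell(b_k),\nu_{b_k})}.
\]
The denominator tends to $\sigma_k$ if $\ell(b_k)=0$, and to infinity otherwise. By \eqref{eq:balance} and \eqref{eq:start}, $F_a(m)\to M(m-\mathbf 1)$ for some matrix $M$.

In this limit the weights of the $\ell_{0j}$ enter only the initial equation. For $k\ge1$, the weights of the $\ell_{kj}$ enter only the initial equation and the equation for the step from $b_k$. The spanning conditions therefore make $M$ surjective. Let $M^+$ be a right inverse. Given any small closed ball about $0$, the map $w\mapsto w-F_a(\mathbf 1+M^+w)$ sends it into itself once $a$ is large. By Brouwer's theorem, $F_a$ has zeros $m_a$ with $m_a\to\mathbf 1$.

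With these weights, $\E R_\beta^2\to\widetilde D(\beta)+\sum_j\ell_{0j}(\beta)^2$. Hence $\E Y_0^2\le1$ and $\E R_{b^\circ}^2\le5/\tau$ for large $a$. The base has probability tending to one, which gives the claim about $\E|R_\beta|$. Finally, $\zeta:=\E|R_{b^\circ}|^{4/3}=O(a^{-2/3})$. If $\zeta\le1$, the density $S\propto1+|R_{b^\circ}|^{2/3}$ has $\E[R_{b^\circ}^2/S]\le2\zeta$ and $\E[S\log S]\le\operatorname{Var}(S)\le\zeta$. Thus $\varphi(b^\circ)\to0$.
\end{proof}

We apply the lemma to a path that zigzags between two almost parallel planes. Two scenarios, one for each plane, then take turns obstructing the iterates.

\begin{theorem}[Exponential delay with three controls]\label{thm:three}
Let $0<\tau\le1/20$. For all sufficiently small $\lambda$ and every $\eta>0$, there is an instance on a finite sample space, with $d=3$ and $\theta=0$, for which the following hold.
\begin{enumerate}
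\item For $1\le k\le\tau\lambda\exp\{(1-6\tau)/\lambda\}$, the CVLR estimator with coefficient $\beta_k$ has variance at least $1-6\tau$ under every sampling law.
\item Some $\beta^\circ$ satisfies $\varphi(\beta^\circ)\le\eta$ and $\E R_{\beta^\circ}^2\le5/\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Limits are taken as $\lambda\to0$, and implied constants depend only on $\tau$. Put
\[
\kappa=\exp\{-(1-6\tau)/(2\lambda)\},\qquad h=\kappa^2/\lambda,
\]
so that $\kappa^2=o(h)$ and $h=o(\kappa)$. Write $\beta=(u,v,z)$. The base has two equally likely scenarios, with residuals $(r_+,r_-)=(v+u,\,v-u)$. Let
\[
b_1=(1-\tau,0,1),\qquad b^\circ=(0,0,1),\qquad
\mathcal L=\big\{\tfrac12\sqrt\tau\,(z+\kappa u),\ \tfrac12\sqrt\tau\,(z-\kappa u)\big\}.
\]
Denote the two values of $S_\beta$ by $S_\pm$. Both $s(r,\nu)$ and $|r|/s(r,\nu)$ increase with $|r|$, so
\begin{equation}\label{eq:ratio}
S_+/S_-\ \text{ lies between $1$ and }|r_+|/|r_-| .
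\end{equation}
Since $S_\pm\le2$, we also have $\nu_\beta\ge(\E|R_\beta|)^2-\lambda\log2$. Every point of our path will have $\E|R_\beta|\ge1-3\tau$, so $\sigma_k\le\kappa^2$ for small $\lambda$.

\emph{The approach.} The first part of the path has $z=1$, where neither function in $\mathcal L$ vanishes for bounded $u$. For fixed nonzero $r_\pm$, \eqref{eq:ratio} and $r_\pm^2=S_\pm^2(\nu_\beta+\lambda\log S_\pm)$ imply $S_\pm\to|r_\pm|/\E|R_\beta|$. So, for a step from $(r_+,r_-)$ to $(r_+',r_-')$, the quantity $f_k(b_{k+1})$ has a positive limit provided that
\begin{equation}\label{eq:adm}
\sum_\pm\frac{r_\pm'(r_\pm'-r_\pm)}{|r_\pm|}<0 .
\end{equation}
Within an open quadrant, this sum is the change in $|r_+|+|r_-|$ plus terms quadratic in the step. A closed segment in an open quadrant along which $|r_+|+|r_-|$ strictly decreases can therefore be divided into finitely many steps satisfying \eqref{eq:adm}. We move $(r_+,r_-)$ along
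\[
(1-\tau,\,-1+\tau)\ \to\ (2-3\tau,\,-\tau/4)\ \to\ (2-4\tau,\,\tau/4)\ \to\ (1-2\tau,\,1-2\tau).
\]
The first and third segments are divided as just described. The second is a single step, for which the sum in \eqref{eq:adm} is $-\tau(2-4\tau)/(2-3\tau)+\tau/2<0$.

Replace the last point by $b_n=(\kappa^2,1-2\tau,\kappa^3)$, which does not change the limiting residuals. The index $n$ depends only on $\tau$. Hence the steps $k<n$ have $f_k(b_{k+1})>0$, and together they contribute $O(\kappa^2)$ to $D(b_1)$ and $D(b^\circ)$.

\emph{The zigzag.} For $n\le k<K:=n+\lfloor\tau/h\rfloor$, let $\epsilon_k$ be the sign of $u_k$, and set
\[
u_{k+1}=-\epsilon_k\frac{2\sigma_kv_k^2}{\tau\kappa},\qquad v_{k+1}=v_k-h,\qquad z_{k+1}=\kappa|u_{k+1}| .
\]
Inductively, $0<|u_k|=O(\kappa)$ and $\E|R_{b_k}|=v_k\in[1-3\tau,1-2\tau]$. All points of the path are distinct. Exactly one member of $\mathcal L$ vanishes at $b_k$, namely $\ell=\frac12\sqrt\tau(z-\epsilon_k\kappa u)$, and our choice of $u_{k+1}$ gives
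\[
\sigma_k^{-1}\ell(b_{k+1})\,\ell(\beta)=v_k^2(z-\epsilon_k\kappa u).
\]
By \eqref{eq:ratio}, $S_\pm=1\pm t$ at $b_k$, where $|t|\le|u_k|/v_k=O(\kappa)$. Thus $\E[R_\beta^2/S_{b_k}]=(u^2+v^2-2tuv)/(1-t^2)$. Half its gradient at $b_{k+1}$ is $(\gamma_u,\gamma_v,0)$, with $\gamma_u=O(\kappa)$ and $\gamma_v=v_{k+1}+O(\kappa^2)$. Therefore
\[
f_k(\beta)=-\gamma_u(u-u_k)-\gamma_v(v-v_k)-v_k^2(z-\epsilon_k\kappa u),
\]
and substitution gives
\[
f_k(b_{k+1})=v_{k+1}h+O(\kappa^2)\ge h/2,\qquad f_k(b^\circ)=O(h),\qquad f_k(b_1)=O(\kappa).
\]
These steps contribute $(\tau/h)\cdot O(\kappa^4/h)=O(\lambda^2)$ to $D(b_1)$ and $D(b^\circ)$.

Altogether, $D(b_1)\to(1-\tau)^2+\tau/2<1-\tau$ and $D(b^\circ)\to\tau/2$. Lemma~\ref{lem:path} applies, and $K\ge\tau/h$. Decreasing $\eta$ if necessary, \eqref{eq:cs} bounds the variance at each $b_k$ below by $(1-\eta)^2(1-3\tau)^2\ge1-6\tau$.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

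\subsection{Iteration Bounds and Their Sharpness}

We measure progress against an arbitrary coefficient $\beta^\circ$, which may be the optimal one.

\begin{theorem}[Iteration bounds for AU-CVLR]\label{thm:upper}
Consider any instance. Let $B\ge1$ and $0<\varepsilon\le1$, and let $\beta^\circ$ satisfy $\E R_{\beta^\circ}^2\le B^2$. Let $T$ be the number of $k\ge1$ with $\varphi_k>\varphi(\beta^\circ)+\varepsilon$.
\begin{enumerate}
\item[(a)] For every $d$, $T\le16B^2\varepsilon^{-1}e^{1/\lambda}$.
\item[(b)] If $d=1$, then $T\le97B^2\varepsilon^{-2}e^{1/(2\lambda)}$.
\item[(c)] If $d=2$, then $T\le C(1+1/\lambda)^2e^{4/(5\lambda)}$, where $C$ depends only on $B$ and $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $T\ge1$. All indices $k,l$ below are at most $T$. Put $\sigma=e^{-1/\lambda}$ and $\Delta_k=\varphi_k-\varphi_{k+1}$, so that $\sum_k\Delta_k\le1$. Abbreviate $R_{\beta_k}$, $U_{\beta_k}$ and $R_{\beta^\circ}$ to $R_k$, $U_k$ and $R_\circ$.

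It helps to use homogeneous coordinates. For $\ba=(a_0,a)\in\R\times\R^d$ let $R(\ba)=a_0Y_0-a^\top\widetilde g$, and put $\bb_k=(1,\beta_k)$ and $\bb_\circ=(1,\beta^\circ)$. Define the linear functional
\[
L_k(\ba)=2\E\big[U_k\{R(\ba)-a_0R_k\}\big].
\]
Clearly $L_k(\bb_k)=0$, and Lemma~\ref{lem:lr}(ii) gives
\begin{equation}\label{eq:L}
\varphi_k-\varphi_l\le-L_k(\bb_l),\qquad|L_k(\bb_l)|\le4,\qquad\varepsilon\le\varphi_k-\varphi(\beta^\circ)\le-L_k(\bb_\circ)\le4 .
\end{equation}
The function $R(\ba)-a_0R_k$ is a linear combination of the controls. The CV-side update does at least as well as an exact line search in that direction, so
\begin{equation}\label{eq:descent}
L_k(\ba)^2\le4\Delta_k\E\big[\{R(\ba)-a_0R_k\}^2/S_k\big]\le8\Delta_k\big(\E[R(\ba)^2/S_k]+a_0^2\big).
\end{equation}

\emph{Part (a).} Let $e_k=\varphi_k-\varphi(\beta^\circ)$ and $A=16B^2/\sigma$. Taking $\ba=\bb_\circ$ and using $S_k\ge\sigma$ gives $\Delta_k\ge e_k^2/A$. Hence $1/e_{k+1}\ge1/e_k+1/A$ as long as $e_{k+1}>0$. Since $e_1\le1$, we obtain $e_k\le A/k$.

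\emph{Part (b).} Put $w=\sqrt\sigma$, and call $k$ \emph{near} the scenario $x$ if $|R_k(x)|<w|R_\circ(x)|$. If $k<l$ are both near $x$, then
\[
\rho:=\frac{\beta_l-\beta^\circ}{\beta_k-\beta^\circ}=\frac{R_\circ(x)-R_l(x)}{R_\circ(x)-R_k(x)}\ge\frac{1-w}{1+w}\ge1-2w .
\]
Since $L_k(\bb_l)=(1-\rho)L_k(\bb_\circ)$, \eqref{eq:L} gives $\varphi_k-\varphi_l\le8w$. Let $I=\{k:\Delta_k\le w\}$, which omits at most $1/w$ indices. For each $x$, the sum of $\Delta_k$ over the $k\in I$ near $x$ is then at most $9w$.

If $k$ is not near $x$, Lemma~\ref{lem:lr}(iii) gives $R_\circ^2/S_k\le R_\circ^2+|R_\circ|/w$ at $x$. Summing \eqref{eq:descent} over $I$ with $\ba=\bb_\circ$, we find
\[
\frac{|I|\varepsilon^2}{8}\le\frac{9wB^2}{\sigma}+B^2+\frac Bw+1\le\frac{12B^2}{w},
\]
and (b) follows.

\emph{Part (c).} Below, $c$ and $C$ denote positive constants depending only on $B$ and $\varepsilon$, and $\Lambda=1+1/\lambda$. The proof of (a) shows that $\Delta_k\ge c\sigma$. The indices therefore fall into at most $C\Lambda$ classes of the form $I=\{k:\delta<\Delta_k\le2\delta\}$, with $c\sigma\le\delta<1$. It suffices to prove that $n:=|I|\le C\Lambda\sigma^{-4/5}$. Since $n\le1/\delta$, we may assume that $\delta$ is below a small constant. The values $\varphi_k$, $k\in I$, are $\delta$-separated, so \eqref{eq:L} gives the counting rule
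\begin{equation}\label{eq:count}
J\subset I\ \text{ and }\ |L_k(\bb_l)|\le t\ \text{ for all }k<l\text{ in }J\quad\Longrightarrow\quad|J|\le1+t/\delta .
\end{equation}

Let $m=(R_1^2+R_\circ^2)^{1/2}$. Since $\beta_1$ is the native least-squares coefficient, $\E m^2\le1+B^2$. Scenarios with $m=0$ contribute nothing to the expectations below. For the others, define
\[
\bp_x=\frac{R_\circ(x)\bb_1-R_1(x)\bb_\circ}{m(x)},\qquad
\be_x=\frac{R_1(x)\bb_1+R_\circ(x)\bb_\circ}{m(x)},\qquad
\rho_k=\frac{|R_k|}{m},\qquad W_k=\frac{m^2}{S_k}.
\]
Then $R(\bp_x)(x)=0$ and $R(\be_x)(x)=m(x)$. By Lemma~\ref{lem:lr}(iii),
\begin{equation}\label{eq:W}
W_k\le m^2/\sigma,\qquad W_k\le m^2+m/\rho_k .
\end{equation}
For $k\in I$, \eqref{eq:descent} gives $\E W_k\ge\varepsilon^2/(16\delta)-1$. By the second bound in \eqref{eq:W}, a large enough $C_0=C_0(B,\varepsilon)$ satisfies
\begin{equation}\label{eq:near}
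\E\big[W_k\mathbf 1\{\rho_k\le C_0\delta\}\big]\ge c/\delta,\qquad k\in I .
\end{equation}
We bound the sum of the left sides over $I$ in two ways, according to the size of $L_k(\bp_x)$.

First, we claim that for every $x$ and every $\gamma\ge\delta$,
\begin{equation}\label{eq:tangent}
\#\{k\in I:\ \rho_k(x)\le C_0\delta,\ |L_k(\bp_x)|\le\gamma\}\le C\Lambda\gamma/\delta .
\end{equation}
Give $\R^3$ the norm $\|\ba\|=\max\{|a_0|,\ \max_k|L_k(\ba)|,\ \iota|\ba|_2\}$. Here $\iota>0$ is so small that $\bb_\circ$ and all the $\bb_l$ have norm at most $4$, which is possible because $T$ is finite. Then $\|\bp_x\|,\|\be_x\|\le8$. Writing $\bp_x=\alpha\bb_1+\alpha'\bb_\circ$ with $\alpha^2+\alpha'^2=1$, and using $L_1$, we also have $\|\bp_x\|\ge\max\{|\alpha+\alpha'|,\varepsilon|\alpha'|\}\ge c$.

In the plane $\{\ba:R(\ba)(x)=0\}$, choose a unit vector $\bq$ in the kernel of a norming functional of $\bp_x$. Each $k$ counted in \eqref{eq:tangent} then has a representation
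\[
\bb_k=\alpha_k\bp_x+t_k\bq\pm\rho_k(x)\be_x,\qquad|\alpha_k|,|t_k|\le C .
\]
Divide these $k$ into at most $C\Lambda$ groups, one with $|t_k|\le\delta$ and the others with $|t_k|$ in a dyadic interval. Let $k<l$ lie in one group. In the first group $\bb_l$, and in the other groups $\bb_l-(t_l/t_k)\bb_k$, is a bounded multiple of $\bp_x$ plus a vector of norm at most $C\delta$. Thus $|L_k(\bb_l)|\le C\gamma$, and \eqref{eq:count} proves \eqref{eq:tangent}.

Second, we claim that
\begin{equation}\label{eq:transverse}
\sum_{k\in I}\E\big[W_k(X)L_k(\bp_X)^2\big]\le C\Lambda\delta/\sigma^2 .
\end{equation}
For two scenarios $x,x'$, let $\vartheta=|R(\bp_x)(x')|/m(x')$. This is the absolute determinant of the unit vectors $(R_1,R_\circ)/m$ at $x$ and $x'$, so $\vartheta\le1$. If $X'$ is an independent copy of $X$, then \eqref{eq:descent} bounds the left side of \eqref{eq:transverse} by
\begin{equation}\label{eq:pair}
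16\delta\sum_{k\in I}\Big(\E\big[\vartheta^2W_k(X)W_k(X')\big]+2\E W_k\Big).
\end{equation}
Fix $x,x'$ with $\vartheta>0$, and consider the $k\in I$ with $\max\{\rho_k(x),\rho_k(x')\}\le t$. For each of them, solving a $2\times2$ system gives $\ba_k\in\operatorname{span}\{\bb_1,\bb_\circ\}$ with $\|\ba_k\|\le Ct/\vartheta$ such that $R(\bb_k-\ba_k)$ vanishes at both $x$ and $x'$. Because $d=2$, all the vectors $\bb_k-\ba_k$ lie on one line through the origin.

If $t/\vartheta$ is below a small constant, their zeroth coordinates lie in $[1/2,2]$, so they are bounded multiples of each other. Then $|L_k(\bb_l)|\le Ct/\vartheta$, and \eqref{eq:count} shows that there are at most $1+Ct/(\vartheta\delta)$ such $k$. For larger $t/\vartheta$ the same bound follows from $n\le1/\delta$. Hence the $(j+1)$th smallest value of $\max\{\rho_k(x),\rho_k(x')\}$ is at least $cj\vartheta\delta$. With $m=m(x)$ and $m'=m(x')$, \eqref{eq:W} now gives
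\[
\vartheta^2\sum_{k\in I}W_k(x)W_k(x')\le\frac{m^2m'^2}{\sigma^2}+\frac1\sigma\sum_{j=1}^{n-1}\Big(m^2m'^2+C\,\frac{mm'^2+m^2m'}{j\delta}\Big).
\]
Since $n\le1/\delta\le C/\sigma$, the expectation of the right side is at most $C\Lambda/\sigma^2$. Also $\sum_{k\in I}\E W_k\le C/\sigma^2$. Substituting in \eqref{eq:pair} proves \eqref{eq:transverse}.

Finally, sum \eqref{eq:near} over $I$. Use \eqref{eq:tangent} and \eqref{eq:W} where $|L_k(\bp_x)|\le\gamma$, and \eqref{eq:transverse} elsewhere, to get
\[
\frac{cn}{\delta}\le C\Lambda\Big(\frac{\gamma}{\delta\sigma}+\frac{\delta}{\gamma^2\sigma^2}\Big).
\]
The choice $\gamma=(\delta^2/\sigma)^{1/3}\ge\delta$ gives $n\le C\Lambda\delta^{2/3}\sigma^{-4/3}$. This is at most $C\Lambda\sigma^{-4/5}$ when $\delta\le\sigma^{4/5}$. Otherwise $n\le1/\delta\le\sigma^{-4/5}$.
\end{proof}

Let $N_d(\lambda,B)$ be the supremum of $T$, with $\varepsilon=1/2$, over all instances with $d$ controls and all $\beta^\circ$ with $\E R_{\beta^\circ}^2\le B^2$. Define the worst-case exponent
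\[
\omega_d:=\lim_{B\to\infty}\ \limsup_{\lambda\to0}\ \lambda\log N_d(\lambda,B).
\]

\begin{corollary}[Worst-case exponents]
We have $\omega_1=1/2$, $\ 1/2\le\omega_2\le4/5$, and $\omega_d=1$ for every $d\ge3$. The same statements hold with $\liminf$ in place of $\limsup$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds. In Theorems~\ref{thm:one} and~\ref{thm:three}, $B$ depends only on $\tau$, and the gap exceeds $1/2$ throughout the stated delay when $\lambda$ and $\eta$ are small. Let $\tau\to0$. To increase $d$, append independent fair signs as controls. By induction their coefficients remain zero, so the iterates are unchanged.
\end{proof}

\subsection{Effect of a Defensive Floor}

The delay arises because the KL penalty lets $S$ be exponentially small. The usual defensive restriction removes it.

\begin{corollary}[Defensive AU-CVLR]\label{cor:def}
In the setting of Theorem~\ref{thm:upper}, restrict the LR-side update to densities $S\ge\varepsilon/4$. Then, for every $d$ and $\lambda>0$, we have $\Phi(\beta_k,S_k)\le\varphi(\beta^\circ)+\varepsilon$ for all $k\ge96B^2/\varepsilon^2$.
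\end{corollary}

\begin{proof}
Put $t=\varepsilon/4$. As in Lemma~\ref{lem:lr}, the restricted update is $\max\{t,s(R_\beta,\nu)\}$, with $\nu$ chosen to normalize it. Let $\varphi^t(\beta)$ be the restricted minimum of $\Phi(\beta,\cdot)$. By joint convexity, $\varphi^t$ is convex. It lies below $\Phi(\cdot,S_k)$ and touches it at $\beta_k$, so the two have the same gradient there. Hence $\varphi^t(\beta_k)-\varphi^t(\beta^\circ)\le-L_k(\bb_\circ)$. The proof of part (a), with $t$ in place of $\sigma$, now gives
\[
\varphi^t(\beta_k)-\varphi^t(\beta^\circ)\le16B^2/(tk)\le2\varepsilon/3 .
\]
Since $\varphi^t(\beta_k)\le1$, we may assume $\varphi(\beta^\circ)\le1$. The density $t+(1-t)S_{\beta^\circ}$ then shows that $\varphi^t(\beta^\circ)\le\varphi(\beta^\circ)/(1-t)\le\varphi(\beta^\circ)+\varepsilon/3$.
\end{proof}

\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab} evaluates the bounds of Theorem~\ref{thm:one} at $\tau=0.01$; no simulation is involved. Crude Monte Carlo has variance one in each row. Since $B^2=200$ for these instances, the defensive scheme comes within $\varepsilon=0.1$ of the last column after at most $2\times10^6$ iterations, whatever the value of $\lambda$.

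\begin{table}[h]
\centering
\caption{Bounds for the one-control example with $\tau=0.01$.}\label{tab}
\begin{tabular}{ccc}
\toprule
$\lambda$ & Iterations with variance at least $0.96$ & Upper bound on optimal variance\\
\midrule
$0.02$ & $\ge8\times10^{7}$ & $0.28$\\
$0.01$ & $\ge2\times10^{18}$ & $0.14$\\
$0.001$ & $\ge9\times10^{205}$ & $0.015$\\
\bottomrule
\end{tabular}
\end{table}

Regularization this weak does occur. In the queueing example of \citet{hp}, the pilot selects $\lambda=10^{-4}$ for an event of probability about $0.05$, which is $\lambda\approx0.002$ on our scale.

\begin{remark}[Scope]
The experiments of \citet{hp} use the mirror-descent variant, which our lower bounds do not cover. Our examples also have exponentially many scenarios with carefully chosen probabilities, and the controls in Theorem~\ref{thm:three} are very large on rare scenarios. They determine what can be guaranteed for exact AU-CVLR from convexity and second moments, and we make no claim that they are typical.
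\end{remark}

\end{document}
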